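# Finite-sample Bounds for Marginal MAP at the Minimax Black-box Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal MAP asks for the best assignment to some variables of a graphical model after the others are summed out. We study how many importance samples are needed to bound its value, given proposals whose weights have known upper bounds. The finite-sample bounds of Lou, Dechter and Ihler need exponentially many samples in $1/\epsilon$ to come within a factor $e^\epsilon$ of each other, as long as search leaves two or more candidates and a heuristic that is loose by a fixed factor. We obtain such bounds, together with a solution certified by the lower one, with probability $1-\delta$ from $O(G(m+\ln(1/\delta))/\epsilon^2)$ samples. Here $m$ is the number of independent sums per configuration, and $G\ge m\epsilon$ measures the slack of the heuristic on the sums that matter. Not knowing $G$ adds an iterated logarithm. Each sampling round solves a pure MAP problem. For $G\ge40m\epsilon$, the rate is minimax optimal up to a constant among procedures that learn about the sums only through their importance weights.

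## 1 INTRODUCTION

Prediction and planning with graphical models often require maximizing over some variables (MAX variables) while summing over the rest (SUM variables). This task, marginal MAP (MMAP), is $\mathrm{NP}^{\mathrm{PP}}$-complete [Park, 2002], and even evaluating one candidate requires a partition function. One therefore looks for upper and lower bounds that tighten at a predictable rate.

AND/OR search gives deterministic bounds [Marinescu *et al.*, 2014; Lou *et al.*, 2018a], but it must attack the internal sums by enumeration. Hashing gives probabilistic guarantees [Xue *et al.*, 2016; Fremont *et al.*, 2017] through NP-oracle queries on many copies of the SUM variables. The recent PAC algorithms of Shorvon *et al.* [2026] assume an exact sampler and exact evaluation of the internal sums.

Importance sampling needs neither assumption. Weighted mini-bucket proposals have bounded weights, which give finite-sample bounds on a single sum [Liu *et al.*, 2015; Lou *et al.*, 2017]. Marinescu *et al.* [2018] use sampling bounds inside MMAP search. The closest work to ours is mixed dynamic importance sampling (MDIS) [Lou *et al.*, 2018b]. It avoids testing exponentially many candidates separately by replicating the SUM variables, following Doucet *et al.* [2002]. Its main theorem gives valid bounds but no rate. The two bounds are separated by a power of the number of candidates, and reducing that power is exponentially expensive.

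Allocating samples among candidates is also a bandit problem. For unstructured arms, optimal PAC selection is classical [Even-Dar *et al.*, 2006], and the instance-wise cost of exact identification with Gaussian arms was recently determined [Aronow *et al.*, 2026; Yao *et al.*, 2026]. For actions made of $m$ out of $M$ items, mirror descent has expected regret $O(\sqrt{mMT})$ over $T$ rounds [Audibert *et al.*, 2014]. The optimistic methods of Kveton *et al.* [2015] and Ye *et al.* [2025] lose logarithmic factors. These results work on an additive scale and charge for every arm or item. MMAP calls for relative error, and a good heuristic should make most subproblems free.

**Our Contributions.** We assume, as MDIS does, that the importance weights have known upper bounds. We count samples rather than running time.

1. We give bounds within a factor $e^\epsilon$ of each other, and a certified solution, from $O(G(m+\ln(1/\delta))/\epsilon^2)$ samples (Theorem 1). There is no multiple-testing factor in the number of candidates. Variants handle unknown $G$ and, at a higher sample cost, bounded memory.
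2. Suppose search leaves $|\mathcal A|\ge2$ candidates and a heuristic that overestimates the optimum by a factor $\rho\ge e^{2\epsilon}$. Then the MDIS bounds need more than $|\mathcal A|^{(\ln\rho)/\epsilon-1}$ samples. On every such instance, the number that suffices for our bounds is at most a constant times the number that MDIS needs (Proposition 1).
3. Among procedures that see only importance weights, our joint dependence on $G$, $m$, $\epsilon$ and $\delta$ is minimax optimal up to a constant whenever $G\ge40m\epsilon$ (Theorem 2).

## 2 BACKGROUND

Let $f(x,y)$ be a product of nonnegative factors over finite domains, where $x$ assigns the MAX variables and $y$ the SUM variables. Put $\pi(x)=\sum_yf(x,y)$. Fix a maximizer $x^\star$, and assume $\pi^\star=\pi(x^\star)>0$. Let $\mathcal A$ be a set of configurations known to contain $x^\star$, such as the whole MAP space or the part that survives search. Throughout, $0<\epsilon\le1/2$, $0<\delta\le1/8$, and $z_+=\max\{z,0\}$.

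### 2.1 SUMMATION SUBPROBLEMS

As in AND/OR search [Dechter and Mateescu, 2007], partition the SUM variables into $m$ groups so that no factor involves two groups. The *context* of a group is a set of MAX variables that includes all those sharing a factor with it. A *leaf* $\ell$ is a group together with an assignment to its context. Its value $\pi_\ell$ is the corresponding conditioned sum. Each $x\in\mathcal A$ selects $m$ leaves, written $\ell\in x$, and

$$\pi(x)=w(x)\prod_{\ell\in x}\pi_\ell,$$

where $w$ collects the factors on MAX variables alone. For any table $\theta$ indexed by leaves, we likewise write $\theta(x)=w(x)\prod_{\ell\in x}\theta_\ell$.

Each leaf has a proposal whose importance weight $W$ satisfies

$$0\le W\le u_\ell,\qquad \mathbb E W=\pi_\ell,$$

for a known *heuristic* $u_\ell$. We discard configurations with $u(x)=0$. A *draw at $x$* samples the SUM variables once and returns an independent weight for each $\ell\in x$.

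Every model has a *flat* decomposition, in which $m=1$, $w\equiv1$, and the leaves are the configurations themselves.

**Example.** Take a chain of $m+1$ binary MAX variables, and attach a separate SUM group to each consecutive pair. There are $2^{m+1}$ configurations but only $4m$ leaves.

### 2.2 MIXED DYNAMIC IMPORTANCE SAMPLING

Each MDIS sample consists of a configuration $x\sim q$ and $K_0$ draws at $x$, so $N_0$ samples cost $K_0N_0$ draws. When sample $i$ is taken, search has produced a surviving set $\mathcal A_i$ and a bound $V_i$ on the product of the $K_0$ weights divided by $q(x)$. Both $\mathcal A_i$ and $V_i$ are nonincreasing in $i$. Let

$$\bar V=\frac{N_0}{\sum_i1/V_i},\qquad \bar A=\frac{\sum_i|\mathcal A_i|/V_i}{\sum_i1/V_i}.$$

Theorem 1 of Lou *et al.* [2018b] states that each of the inequalities

$$\Big(\frac{(\widehat Z-\Delta)_+}{\bar A}\Big)^{1/K_0}\le\pi^\star\le(\widehat Z+\Delta)^{1/K_0}\tag{1}$$

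holds with probability at least $1-\delta$. Here $\widehat Z\ge0$ is a weighted average of the sample weights, and $\Delta$ is an empirical Bernstein radius satisfying

$$\Delta\ge\frac{7\bar V\ln(2/\delta)}{3(N_0-1)}.\tag{2}$$

## 3 OUR ALGORITHM

MDIS multiplies $K_0$ weights, so the slack of the heuristic is raised to the power $K_0$. We instead average the weights at each leaf, and add or remove $K$ fictitious weights equal to $u_\ell$. This controls $K$-th moments at a cost linear in $K$.

### 3.1 PSEUDO-REPLICATES

Optimistic fictitious observations are a familiar exploration device [Szita and Lőrincz, 2008]. We need the following properties, of which the last is a standard random-walk estimate. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.

**Lemma 1.** *Let $W_1,W_2,\dots$ be i.i.d. in $[0,u]$ with mean $\mu$ and partial sums $S_n$. Let $K\ge1$ be an integer.*

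*(a) If $\mu>0$, then $D=\sup_{n\ge0}\big(\ln\frac{\mu(n+K)}{S_n+Ku}\big)_+$ satisfies $\Pr[D>s]\le e^{-Ks}$ for all $s>0$.*

*(b) For every $n>K$, $\ \mathbb E\big[\big(\frac{(S_n-Ku)_+}{n-K}\big)^K\big]\le\mu^K$.*

*(c) Let $\theta,c>0$ and $\eta\in(0,1]$, with $\theta\ge\mu$ and $c\ge u/\theta-1$. Then $Y=\sup_{n\ge0}(S_n/\theta-n-n\eta)$ satisfies $\Pr[Y>s]\le e^{-s\eta/c}$. If also $\theta=\mu$ and $\eta\le c$, the same bound holds for $Y'=\sup_{n\ge0}(n-n\eta-S_n/\mu)$.*

*Proof.* Scale so that $u=1$.

(a) The case $\mu=1$ is trivial. Otherwise put $a=e^{-s}\mu$ and

$$\varphi(z)=z\ln\frac a\mu+(1-z)\ln\frac{1-a}{1-\mu}.$$

This function is affine and decreasing, and $\varphi(1)=-s$. Also $\varphi(a)\ge0$, since it is a KL divergence. Convexity gives $\mathbb Ee^{\varphi(W_i)}\le\mu e^{\varphi(1)}+(1-\mu)e^{\varphi(0)}=1$. If $(S_n+K)/(n+K)\le a$, then

$$\sum_{i\le n}\varphi(W_i)=(n+K)\,\varphi\Big(\frac{S_n+K}{n+K}\Big)+Ks\ge Ks.$$

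Apply Ville's inequality to $\exp\sum_{i\le n}\varphi(W_i)$.

(b) The quantity inside the expectation is convex in each $W_i$, so it suffices to treat Bernoulli weights. For an integer $S$ with $K<S\le n$, the ratio $(S-k)/(n-k)$ is nonincreasing in $k\le K$. The quantity is therefore at most $\binom{S_n}K/\binom nK$, whose mean is $\mu^K$.

(c) Put $\lambda=\eta/c$ and $X=W_i/\theta-1$, so that $X\in[-1,c]$ and $\mathbb EX\le0$. Let $\xi$ be the mean-zero variable on $\{-1,c\}$, which has variance $c$. Using convexity, and $e^z\le1+z+z^2$ for $z\le1$, we get

$$\mathbb Ee^{\lambda X}\le\mathbb Ee^{\lambda\xi}\le1+\lambda^2c\le e^{\lambda\eta}.$$

Under the additional assumptions, $\mathbb EX=0$ and $-\lambda\xi\le1$, so the same argument gives $\mathbb Ee^{-\lambda X}\le e^{\lambda\eta}$. Both claims follow from Ville's inequality. ∎

To combine leaves, define

$$\gamma=2m+2\ln(1/\delta).$$

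Suppose $Y_\ell\ge0$ are independent with $\Pr[Y_\ell>s]\le e^{-s/b_\ell}$, where $b_\ell\le b$ and $\sum_\ell b_\ell\le mb$. Then $\mathbb Ee^{Y_\ell/(2b)}\le(1-b_\ell/(2b))^{-1}\le e^{b_\ell/b}$, and Markov's inequality gives

$$\Pr\Big[\sum_\ell Y_\ell>\gamma b\Big]\le e^{m-\gamma/2}=\delta.\tag{3}$$

### 3.2 OPTIMISTIC IMPORTANCE SAMPLING

Alg. 1 keeps an optimistic table $h$ and always samples the configuration that looks best under it. A second, independent stream of weights supplies the lower bound.

---

**Algorithm 1** Optimistic Importance Sampling

**Require:** positive integers $K,N$; confidence parameter $\delta$.
**Ensure:** bounds $L,U$ and a solution $\hat x$.

1. Initially $n_\ell=S_\ell=S'_\ell=0$ and $h_\ell=u_\ell$ for every leaf.
2. For rounds $t=1,\dots,N$:
   - Choose $x_t\in\arg\max_{x\in\mathcal A}h(x)$, breaking ties by a fixed rule.
   - Make two draws at $x_t$.
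   - For each $\ell\in x_t$, add its first weight to $S_\ell$ and its second to $S'_\ell$, increment $n_\ell$, and set $h_\ell\leftarrow\min\big\{h_\ell,\frac{S_\ell+Ku_\ell}{n_\ell+K}\big\}$.
3. Set $g_\ell=\frac{(S'_\ell-Ku_\ell)_+}{n_\ell-K}$ if $n_\ell>K$, and $g_\ell=0$ otherwise.
4. Return
$$U=e^{\gamma/K}\max_{x\in\mathcal A}h(x),\qquad L=\Big(\frac\delta N\sum_{t=1}^Ng(x_t)^K\Big)^{1/K},$$
and $\hat x=x_t$, where $t$ is chosen with probability proportional to $g(x_t)^K$ (arbitrarily if $L=0$).

---

**Remarks on Alg. 1.**

1) The maximization is a pure MAP problem with no summation. It is hard in general, but takes linear time in the chain example. Since $h$ only decreases, a best-first search can be resumed from one round to the next. Only visited leaves need counters.

2) Configurations that share a leaf share its samples, as in AND/OR importance sampling [Gogate and Dechter, 2008]. The bound $L$ is of Markov type [Gogate and Dechter, 2011]. It uses the power mean behind (1), but averages over the visited configurations instead of all of $\mathcal A$.

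The optimism at a leaf decays like $1/n_\ell$, and summing it over rounds would lose a harmonic factor. The next deterministic lemma avoids this loss by comparing each round with an earlier one. Write $h^t_\ell$ and $n^t_\ell$ for the values at the start of round $t$.

**Lemma 2.** *Let $\vartheta$ be a positive table, and let $B_\ell\ge0$ have sum $B$. Suppose that*

$$\ln(h^t_\ell/\vartheta_\ell)\le B_\ell/(n^t_\ell+1)\quad\text{for all }t,\ell.$$

*If $t_1<\dots<t_J$ are any rounds with $\vartheta(x_{t_j})\le v$, then $\max_xh^{t_J}(x)\le v\,e^{6B/J}$.*

*Proof.* Put

$$z_j=x_{t_j},\qquad a^j_\ell=\ln\frac{h^{t_j}_\ell}{\vartheta_\ell},\qquad \Gamma_j=\ln\frac{\max_xh^{t_j}(x)}v,\qquad d_j=\ln\frac v{\vartheta(z_j)}\ge0.$$

Both $a^j_\ell$ and $\Gamma_j$ are nonincreasing in $j$. For $i\le j$ we have $\Gamma_j=\sum_{\ell\in z_j}a^j_\ell-d_j$ and $\Gamma_i\ge\sum_{\ell\in z_j}a^i_\ell-d_j$. Hence

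$$\Gamma_j-\tfrac14\Gamma_i\le\sum_{\ell\in z_j}\big(a^j_\ell-\tfrac14a^i_\ell\big).\tag{4}$$

Let $H=\max_{j\le J}j\Gamma_j$ be attained at $k$. We may assume $H>0$. Take $i=\lceil k/2\rceil$ and sum (4) over $j=i,\dots,k$. There are at least $k/2$ terms, and each left side is at least $H/k-H/(4i)\ge H/(2k)$. The left sides thus total at least $H/4$.

On the right, a leaf with $a^i_\ell\le0$ contributes at most zero, because $a^j_\ell\le a^i_\ell\le a^i_\ell/4$. Consider a leaf with $a^i_\ell>0$. Its count increases at each visit, so for $s>0$ at most $B_\ell/s$ indices $j$ have both $\ell\in z_j$ and $a^j_\ell>s$. Its contribution is therefore at most

$$\int_{a^i_\ell/4}^{a^i_\ell}\frac{B_\ell}s\,ds=B_\ell\ln4.$$

It follows that $J\Gamma_J\le H\le4B\ln4\le6B$. ∎

### 3.2.1 Finite-sample Bounds and Their Rate

The sample cost depends on how far the heuristic must be lowered to rule out the poor configurations.

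**Definition 1 (heuristic gap).** *Let $\tau=e^{-\epsilon/3}\pi^\star$. Call $x$ good if $\pi(x)>\tau$ and bad otherwise. Let $\mathcal N$ be the set of leaves of good configurations. A certificate is a positive table $\theta$ with*

$$\pi_\ell\le\theta_\ell\le u_\ell\ \text{ for all }\ell,\qquad\theta(x)\le\max\{\pi(x),\tau\}\ \text{ for all }x\in\mathcal A.$$

*Its cost at leaf $\ell$ is $c_\ell=u_\ell/\theta_\ell-1+\epsilon\,\mathbf 1[\ell\in\mathcal N]$. The heuristic gap $G$ is the minimum of $\sum_\ell c_\ell$ over certificates.*

A certificate exists: take $\theta=\pi$ and replace its zeros by sufficiently small numbers. The minimum is attained by compactness. Every certificate has $\theta_\ell=\pi_\ell$ on $\mathcal N$, and $G\ge m\epsilon$. The algorithm never computes a certificate.

If all $\pi_\ell$ are positive, then $G\le\sum_\ell u_\ell/\pi_\ell$. In the chain example with $u_\ell\le\kappa\pi_\ell$, this gives $G\le4m\kappa$.

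For the flat decomposition, define

$$\Psi(v)=\sum_{x\in\mathcal A}\big(u(x)/v-1\big)_+ .$$

The certificate $\theta_x=\min\{u_x,\max\{\pi_x,\tau\}\}$ costs nothing at $x$ if $u_x\le\tau$, and at most $e^\epsilon u_x/\tau-1$ otherwise. In the flat case, therefore,

$$G\le\Psi(e^{-\epsilon}\tau)\le\Psi(e^{-2\epsilon}\pi^\star).\tag{5}$$

We now derive the guarantee in five steps. We regard each leaf as holding two independent infinite streams of weights, read in order.

**Step 1: validity of $U$.** Only the leaves of $x^\star$ need protection against underestimation, an observation familiar from bandit analysis [Jamieson *et al.*, 2014; Ye *et al.*, 2025]. Apply Lemma 1(a) to their first streams, and (3) with $b_\ell=b=1/K$. With probability at least $1-\delta$,

$$h(x^\star)\ge e^{-\gamma/K}\pi^\star\quad\text{at all times},\tag{6}$$

and then $U\ge\pi^\star$.

**Step 2: validity of $L$.** Condition on the first streams. This fixes all $x_t$ and $n_\ell$, and leaves the $g_\ell$ independent. Lemma 1(b) gives $\mathbb E\,g(x_t)^K\le\pi(x_t)^K$. In particular, $g(x_t)=0$ almost surely when $\pi(x_t)=0$.

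Put $Z=\sum_tg(x_t)^K$. If $Z=0$, then $L=0$ is valid. Otherwise, given both streams, the probability that $\pi(\hat x)<L$ is

$$\sum_t\frac{g(x_t)^K}Z\,\mathbf 1\Big[\pi(x_t)^K<\frac{\delta Z}N\Big]\le\frac\delta N\sum_{t:\,\pi(x_t)>0}\frac{g(x_t)^K}{\pi(x_t)^K}.$$

Taking expectations gives $\Pr[\pi(\hat x)<L]\le\delta$.

**Step 3: total fluctuation.** From now on, put $\eta=\epsilon/9$ and assume $K\ge\gamma/\eta$ and $N\ge400KG/\epsilon$. Fix a certificate of total cost at most $G$, and give leaf $\ell$ the tolerance

$$\eta_\ell=\frac\eta2\Big(\frac1m+\frac{c_\ell}G\Big).$$

Then $\sum_{\ell\in x}\eta_\ell\le\eta$ for every $x$.

Define $Y_\ell$ from the first stream as in Lemma 1(c), with parameters $\theta_\ell,c_\ell,\eta_\ell$. If $c_\ell=0$, then $\theta_\ell=u_\ell$ and $Y_\ell=0$. For $\ell\in\mathcal N$, define $Y'_\ell$ from the second stream. The lemma applies to $Y'_\ell$ because $\theta_\ell=\pi_\ell$ and $\eta_\ell\le\epsilon\le c_\ell$. Put

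$$B_\ell=Y_\ell+Kc_\ell,\qquad B'_\ell=Y'_\ell+Kc_\ell.$$

With $b=2G/\eta$, the scales $b_\ell=c_\ell/\eta_\ell$ satisfy $b_\ell\le b$ and $\sum_\ell b_\ell\le mb$. Also $\gamma b\le2KG$. Two applications of (3) show that, with probability at least $1-2\delta$,

$$\max\Big\{\sum_\ell B_\ell,\ \sum_{\ell\in\mathcal N}B'_\ell\Big\}\le3KG\le\frac{\eta N}{14}.\tag{7}$$

The remaining steps are deterministic given (6) and (7).

**Step 4: $U$ is small and few rounds are bad.** Writing $n=n^t_\ell$ and using $\ln z\le z-1$, we have

$$\ln\frac{h^t_\ell}{\theta_\ell}\le\frac{n\eta_\ell+Y_\ell+Kc_\ell}{n+K}\le\eta_\ell+\frac{B_\ell}{n+1}.\tag{8}$$

So Lemma 2 applies with $\vartheta_\ell=e^{\eta_\ell}\theta_\ell$. Applying it to all $N$ rounds with $v=e^\eta\pi^\star$ gives

$$U\le e^{2\eta+6B/N}\pi^\star\le e^{5\eta/2}\pi^\star.\tag{9}$$

Next suppose that $J\ge1$ rounds have a bad $x_t$. Apply the lemma to these rounds with $v=e^\eta\tau=e^{-2\eta}\pi^\star$. By (6), $e^{-\eta}\pi^\star\le ve^{6B/J}$. Hence $J\le6B/\eta\le3N/7$.

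**Step 5: $L$ is large.** In terms of the final counts,

$$\sum_{t=1}^N\ \sum_{\ell\in x_t,\ \ell\in\mathcal N}\frac{B'_\ell}{n_\ell}\le\sum_{\ell\in\mathcal N}B'_\ell\le\frac{\eta N}{14}.$$

The inner sum therefore exceeds $\eta$ in at most $N/14$ rounds. At most $3N/7$ rounds are bad, so at least $N/2$ rounds have a good $x_t$ with $\sum_{\ell\in x_t}B'_\ell/n_\ell\le\eta$.

Fix such a round. Each $\ell\in x_t$ has $B'_\ell\ge K\epsilon$, which forces $n_\ell\ge9K$. Since $S'_\ell/\pi_\ell\ge n_\ell(1-\eta_\ell)-Y'_\ell$ and $u_\ell/\pi_\ell\le1+c_\ell$,

$$\frac{g_\ell}{\pi_\ell}\ge1-\frac{n_\ell\eta_\ell+B'_\ell}{n_\ell-K}\ge1-\frac98\Big(\eta_\ell+\frac{B'_\ell}{n_\ell}\Big).$$

Multiplying over $\ell\in x_t$ and using $\eta\le1/18$ gives $g(x_t)\ge(1-9\eta/4)\pi(x_t)\ge e^{-3\eta}\tau$. Finally, $\ln(2/\delta)\le\gamma/2\le K\eta/2$, so

$$L\ge(\delta/2)^{1/K}e^{-3\eta}\tau\ge e^{-7\eta/2}\tau.\tag{10}$$

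Since $\tau=e^{-3\eta}\pi^\star$, (9) and (10) give $U\le e^{9\eta}L=e^\epsilon L$. The failure probabilities in Steps 1–3 total at most $4\delta$. This proves our main result.

**Theorem 1.** *In the setting of Section 2.1, for all positive integers $K$ and $N$, the output of Alg. 1 satisfies*

$$\Pr[\pi^\star\le U]\ge1-\delta,\qquad\Pr[L\le\pi(\hat x)]\ge1-\delta.$$

*If $K\ge9\gamma/\epsilon$ and $N\ge400KG/\epsilon$, then with probability at least $1-4\delta$,*

$$L\le\pi(\hat x)\le\pi^\star\le U\le e^\epsilon L.\tag{11}$$

*The smallest such $K$ and $N$ use $O\big(G\,(m+\ln(1/\delta))/\epsilon^2\big)$ draws.*

In the chain example with $u_\ell\le\kappa\pi_\ell$, this is $O(\kappa m(m+\ln(1/\delta))/\epsilon^2)$ draws for $2^{m+1}$ candidates.

### 3.2.2 Unknown Gap and Bounded Memory

The bounds are valid for every $N$, so the budget can be doubled until they meet.

**Corollary 1.** *Without knowledge of $G$, with probability at least $1-\delta$ one can attain (11) within $O\big(G\epsilon^{-2}(m+\ln(1/\delta)+\ln\ln(3G/\epsilon))\big)$ draws, with all bounds reported along the way valid.*

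*Proof.* In epoch $j\ge1$, run Alg. 1 afresh with confidence parameter $\delta_j=\delta/(4j(j+1))$, the corresponding $\gamma_j$, $K_j=\lceil9\gamma_j/\epsilon\rceil$ and $N_j=400K_j2^j$. Stop when $U\le e^\epsilon L$. Since $\sum_j4\delta_j=\delta$, with probability at least $1-\delta$ all bounds are valid and we stop no later than the first epoch with $2^j\ge G/\epsilon$. Summing the $2N_j$ gives the count. ∎

Search may improve the heuristic and the proposals between epochs without affecting validity. The per-leaf counters can also be avoided, at the price of more draws.

**Corollary 2.** *In the flat decomposition, let $\rho=\max_xu(x)/\pi^\star$ and $P=\ln(2\rho/\epsilon)$. With probability at least $1-\delta$, one can attain (11) within $O\big(P\,\Psi(\pi^\star/6)\,\epsilon^{-2}\ln(P/\delta)\big)$ draws, storing $O(1)$ configurations and numbers besides the input.*

*Proof.* A *sweep at level $v\le\max_xu_x$* first computes $\bar G=\Psi(e^{-2\epsilon}v)>0$ by enumeration. It then visits the configurations in order and performs rounds at each $x$ until $h_x\le v$. It aborts once it has used $N=\lceil400K\bar G/\epsilon\rceil$ rounds. The $j$-th sweep uses fresh weights and the parameters $\delta_j,K_j$ above. It maintains $L$ through a running sum and $\hat x$ by reservoir sampling.

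Steps 1–3 and 5 use neither the greedy rule nor the particular value of $\tau$. Apply them with $\tau=e^{-2\eta}v$, the flat certificate, and $\bar G$ in place of $G$. Their events hold for all sweeps with probability at least $1-\delta$.

If a sweep completes, (6) gives $\pi^\star\le e^\eta v$. By (8), a bad $x$ receives at most $B_x/\eta$ rounds, so at most $N/14$ rounds are bad. If the sweep aborts, (10) therefore gives $\pi(\hat x)\ge L\ge e^{-11\eta/2}v$.

Start at $v=\max_xu_x$, where the sweep completes, and halve $v$ until a sweep aborts. Then bisect $\ln v$ until a completed level $v^+$ is within a factor $e^{2\eta}$ of an aborted level. Return $U=e^\eta v^+$ together with the $L$ and $\hat x$ of that aborted sweep. Then $U\le e^{17\eta/2}L\le e^\epsilon L$. There are $O(P)$ sweeps. All have $v\ge e^{-\eta}\pi^\star/2$, and hence $\bar G\le\Psi(\pi^\star/6)$. ∎

## 4 COMPARISON AND OPTIMALITY

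**Comparison with MDIS.** We compare the methods after the same amount of search. Give Alg. 1 the flat decomposition on $\mathcal A=\mathcal A_{N_0}$, with the conditional proposals used for the last MDIS sample. Setting all replicates equal shows that $(q(x)V_{N_0})^{1/K_0}$ bounds a single weight at $x$. Let $u(x)$ be this bound or any smaller valid one, and put $\rho=\max_xu(x)/\pi^\star$.

**Proposition 1.** *Suppose $|\mathcal A|\ge2$ and $\rho\ge e^{2\epsilon}$. On any run in which the interval (1) contains $\pi^\star$ and has endpoint ratio at most $e^\epsilon$, the number of draws made by MDIS satisfies*

$$K_0N_0\ \ge\ \frac{\ln(2/\delta)}\epsilon\,|\mathcal A|^{(\ln\rho)/\epsilon-1}\ \ge\ \frac{G\ln(2/\delta)}{15\,\epsilon^2}.$$

*Proof.* Put $s=(\ln\rho)/\epsilon\ge2$. The endpoint ratio is at least $\bar A^{1/K_0}\ge|\mathcal A|^{1/K_0}$, so $K_0\ge\epsilon^{-1}\ln|\mathcal A|$. The upper endpoint is at most $e^\epsilon\pi^\star$, so $\Delta\le(e^\epsilon\pi^\star)^{K_0}$. Also $\bar V\ge V_{N_0}\ge(\rho\pi^\star)^{K_0}$. By (2),

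$$N_0\ge2\ln(2/\delta)\,e^{(s-1)\epsilon K_0}\ge2\ln(2/\delta)\,|\mathcal A|^{s-1}.$$

The first inequality follows because $2\ln|\mathcal A|\ge1$. For the second, (5), convexity and $\epsilon\le1/2$ give

$$G\le|\mathcal A|\big(e^{(s+2)\epsilon}-1\big)\le2\epsilon|\mathcal A|\,e^{(s+2)/2}\le15\epsilon\,|\mathcal A|^{s-1},$$

where we used $2e^2<15$ and $e^{1/2}<|\mathcal A|$. ∎

The argument also covers replacing $\widehat Z-\Delta$ by $\delta\widehat Z$, or capping $\widehat Z+\Delta$ at $V_{N_0}$, as Lou *et al.* [2018b] suggest. For a fixed search state with $|\mathcal A|\ge2$ and $\rho>1$, the logarithmic width of (1) thus shrinks no faster than order $1/\ln T$ in the number of draws $T$. Theorem 1 attains order $1/\sqrt T$.

**Comparison with all black-box procedures.** A *black-box procedure* knows $\mathcal A$, the leaves, $w$ and $u$. It chooses its draws adaptively and observes only their weights. It *solves* a family of instances with $T$ draws if, on every member, it makes at most $T$ draws and returns $L\le\pi^\star\le U\le e^\epsilon L$ with probability at least $1-\delta$. It need not return a solution.

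The hard instances have weights in $\{0,u_\ell\}$. Such weights arise from a binary SUM variable with potential $(\pi_\ell,0)$ whose first state is proposed with probability $\pi_\ell/u_\ell$. The proof combines the usual bandit change of measure with the soft-covering argument of information theory [Han and Verdú, 1993].

**Theorem 2.** *(a) In the flat decomposition, fix any $\mathcal A$, any heuristic $u$, and any $0<v\le\max_xu_x$. Solving all instances with $\pi^\star\ge v$ requires at least*

$$\frac{\Psi(e^{2\epsilon}v)}{4\epsilon^2}\ln\frac1{4\delta}$$

*draws. Alg. 1 solves them with $O(\Psi(e^{-2\epsilon}v)\,\epsilon^{-2}\ln(1/\delta))$ draws.*

*(b) Let $m\ge1$ and $\bar G\ge40m\epsilon$. The number of draws needed to solve all instances with $m$ groups and $G\le\bar G$ is*

$$\Theta\big(\bar G\,(m+\ln(1/\delta))/\epsilon^2\big),$$

*with universal constants.*

*Proof.* Both upper bounds follow from Theorem 1 with $\delta/4$ in place of $\delta$, using (5) for part (a). For the lower bounds we use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, where $\mathrm{kl}$ is the divergence between Bernoulli laws.

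(a) Put $v'=e^{2\epsilon}v$. Let $P$ be the law of a run on the instance $\pi_x=\min\{u_x,v\}$, whose optimum is $v$. For $x$ with $u_x>v'$, let $Q$ be the law of a run after $\pi_x$ is raised to $v'$. Let $E$ be the event that the output contains $v$ and has ratio at most $e^\epsilon$. Then $P(E^c)\le\delta$ and $Q(E)\le\delta$.

The Bretagnolle–Huber inequality states that $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Let $T_x$ be the number of draws at $x$. The chain rule for adaptive sampling [Lattimore and Szepesvári, 2020, Chapters 14–15] then gives

$$\ln\frac1{4\delta}\le\mathrm{KL}(P,Q)=\mathbb E_P[T_x]\,\mathrm{kl}\Big(\frac v{u_x},\frac{v'}{u_x}\Big)\le\frac{4\epsilon^2\,\mathbb E_P[T_x]}{u_x/v'-1}.$$

Rearrange and sum over $x$.

(b) *The term in $\delta$.* Take a single configuration with $w=1$ and all $u_\ell=1$. Give $m-1$ leaves the constant weight $1$. Give the last leaf mean $v=1/(1+\bar G/2)$ or $v'=e^{2\epsilon}v$. We have

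$$1/v'-1\ge\bar G/(2e)-2\epsilon\ge\bar G/8,$$

and both instances have $G\le m\epsilon+\bar G/2\le\bar G$. The argument of (a) gives $T\ge\bar G\ln(1/(4\delta))/(32\epsilon^2)$. Since $\delta\le1/8$, this is $\Omega(\bar G\ln(1/\delta)/\epsilon^2)$. It remains to prove $T=\Omega(\bar Gm/\epsilon^2)$ for $m$ above a universal constant.

*The term in $m$.* Let $\mathcal A\subseteq\{0,1\}^m$ be a code, chosen below. Let $x$ select the leaves $(j,x_j)$, and set $w\equiv1$ and $u_\ell=1$. Put

$$\beta=\frac{4\epsilon}m,\qquad r=\frac{\bar G}{8m},\qquad p=\frac1{1+r},\qquad p'=e^{-\beta}p,$$

and take $m$ large enough that $e^\beta\le2$. For a hidden $z\in\{0,1\}^m$, give leaf $(j,b)$ mean $p$ if $b=z_j$ and mean $p'$ otherwise. The certificate $\theta=\pi$ shows that $G\le2m(2r+2\beta+\epsilon)\le\bar G$. Moreover,

$$\pi^\star=p^me^{-\beta\,d(z,\mathcal A)},$$

where $d$ is Hamming distance.

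Suppose $T\le m\bar G/(320\epsilon)^2$. Reveal the first $T$ weights of every leaf, which can only help the procedure. Let $P_b$ be the law of the data at the two leaves of group $j$ when $z_j=b$. Then

$$\mathrm{KL}(P_0,P_1)\le\frac{2T(p-p')^2}{p'(1-p)}\le\frac{4T\beta^2}r\le\frac1{200}.$$

By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $1/20$. Put $\bar P=(P_0+P_1)/2$. The densities $dP_b/d\bar P$ equal $1\pm\xi$, where $|\xi|\le1$, $\mathbb E_{\bar P}\xi=0$ and $\mathbb E_{\bar P}\xi^2\le\mathbb E_{\bar P}|\xi|\le1/20$.

For uniform $z$, the full data have law $Q_0=\bar P^{\otimes m}$. Let $R_z$ be their density with respect to $Q_0$ for a fixed $z$. Then $\mathbb E_{Q_0}R_z^2\le e^{m/20}$, and $R_z$ averages pointwise to $1$ over $z$.

Let $k=\lfloor m/10\rfloor$, and let $\phi:\mathbb F_2^k\to\mathbb F_2^m$ be a uniformly random affine map. Its values are uniform and pairwise independent, so

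$$\mathbb E_\phi\,\mathbb E_{Q_0}\Big(2^{-k}\sum_{a\in\mathbb F_2^k}R_{\phi(a)}-1\Big)^2\le2^{-k}e^{m/20}.$$

Fix a map $\phi$ for which the inner expectation meets this bound, and let $\mathcal A$ be its image. Let $Q_1$ be the law of the data when $z=\phi(a)$ for uniform $a$. By Cauchy–Schwarz, $Q_0$ and $Q_1$ are within total variation distance $2^{-k/2}e^{m/40}$.

Let $E$ be the event that the output contains $p^m$ and has ratio at most $e^\epsilon$. Under $Q_1$ we have $\pi^\star=p^m$, so $Q_1(E)\ge1-\delta$. For uniform $z$, Hoeffding's inequality and a union bound give $d(z,\mathcal A)>m/4$ except with probability $2^ke^{-m/8}$. In that case $\pi^\star<e^{-\epsilon}p^m$, so $Q_0(E)\le\delta+2^ke^{-m/8}$. Therefore

$$\tfrac34\le1-2\delta\le2^ke^{-m/8}+2^{-k/2}e^{m/40}.$$

The right side tends to zero as $m$ grows, because $1/20<(\ln2)/10<1/8$. This is a contradiction for all large $m$. ∎

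## 5 CONCLUSION

Given bounded importance weights and a MAP solver for the MAX variables, marginal MAP can be bounded within a factor $e^\epsilon$, with a certified solution, from $O(G(m+\ln(1/\delta))/\epsilon^2)$ draws. When search leaves several candidates and a loose heuristic, this replaces the exponential dependence of MDIS on $1/\epsilon$ by a quadratic one. The rate is minimax optimal for black-box procedures in the range of Theorem 2.

The analysis is theoretical, and its constants are not optimized. Our bounds do not use the empirical variance, so MDIS can be better when only one candidate remains. It can also give a positive lower bound at small budgets where ours is still zero. Adapting the rate to the variance of the weights is a natural next step.
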